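# A Complexity Dichotomy for Composite Optimization with Smooth and Convex Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uzun, Luo, Açıkmeşe and Aravkin showed that a smooth coupling of convex features can be brought to $\varepsilon$-stationarity with $O(\varepsilon^{-2})$ convex subproblems. We determine exactly which couplings admit a subpolynomial bound. Fix a $\mathcal C^2$ coupling of $n$ features, and let the convex data and the ambient dimension be arbitrary. If the coupling is nondecreasing and its Hessian has at most one negative eigenvalue at every point, then $\exp\big(O(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)})\big)$ convex subproblems suffice. Every other coupling requires $\Omega(\varepsilon^{-1/2}/\log(1/\varepsilon))$. The same criterion, applied to the Lagrangians, classifies problems with a convex-composite term. The upper bound is global and needs no error bound or nondegeneracy. It rests on a topological fact, that the sublevel sets of the lower models contain no essential cycles, and on a procedure for bisecting a tree that changes whenever it is queried.

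## 1 Introduction

This paper concerns the problem

$$
\min_{x\in\mathbb R^m}\ F(x)=g(x)+h\big(c(R(x))\big)+s\big(R(x)\big). \tag{1}
$$

The functions $g$, $h$ and the *features* $R=(r_1,\dots,r_n)$ are convex and may be nonsmooth. The maps $s$ and $c$ are smooth. This is the class of Uzun, Luo, Açıkmeşe and Aravkin [1], with their smooth inner map written as $c\circ R$. That form is always available, because coordinates of $x$ can be listed as features. Their prox-convex method needs $O(\varepsilon^{-2})$ convex subproblems, and it converges linearly near a limit point where an error bound holds.

The smooth maps express the logic of a model and may involve only a few features. The convex components can be arbitrarily large. We ask: **for which smooth maps does convexity of everything else permit globally fast convergence?**

Suppose the features range in a box $Y$, and the subgradients of $h$ lie in a compact convex set $M$. We call $(Y,M,s,c)$ the *template*, and write

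$$
s_\mu=s+\langle\mu,c\rangle,\qquad \mu\in M .
$$

Let $\mathcal N(\varepsilon)$ be the worst-case number of convex subproblems that the best algorithm needs for this template. We prove that $\mathcal N(\varepsilon)=\varepsilon^{-o(1)}$ **if and only if** every $s_\mu$ is nondecreasing and has at most one negative Hessian eigenvalue at each point of $Y$. For all other templates, $\mathcal N(\varepsilon)\ge\varepsilon^{-1/2+o(1)}$.

**Remark 1.1 (Consequences for modeling).** Monotonicity is no restriction in an affine feature $r_i$: add $\kappa y_i$ to $s$ and subtract $\kappa r_i$ from $g$. Table 1 applies the classification to the logical encodings of [1] and to two penalty models. Each entry refers to a box on which the coupling is $\mathcal C^2$.

| Nonconvex term | Reason | Convex subproblems |
|---|---|---|
| Two-term disjunction $(r_1)_+^2(r_2)_+^2$; implication or compound specification with affine triggers | With the two factors as features, $s=y_1y_2$ | $O(\log(1/\varepsilon))$ |
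| Exact penalty $w\max\{0,c(R)\}$, with $c$ nondecreasing and having at most one negative eigenvalue | $s_\mu=\mu c$, with $0\le\mu\le w$ | $\varepsilon^{-o(1)}$ |
| Convex Lipschitz loss of any number of harmonic functions of two affine features | The Hessians are $2\times2$ and traceless | $\varepsilon^{-o(1)}$ |
| Three-term disjunction; sum of two two-term disjunctions | Two negative eigenvalues | $\ge\varepsilon^{-1/2+o(1)}$ |
| Implication $(-r_1)_+^2(r_2)_+^2$ with a general convex trigger $r_1$ | Decreasing in $y_1$ | $\ge\varepsilon^{-1/2+o(1)}$ |

*Table 1. Examples on both sides of the dichotomy.*

The tractable templates are not convex problems in disguise. Already for $s=y_1y_2$, global minimization over a polytope is NP-hard [2]. Nor do they reduce to a search over convex slices. If $c=(y_1^2-y_2^2,\ y_1y_2)$ and $M$ is a disc centered at the origin, then every line is a direction of strict concavity for some multiplier.

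**Related Works:** The $O(\varepsilon^{-2})$ bound of [1] extends the theory of the **prox-linear method** [3, 4]. It depends on the size of the smooth curvature and makes no use of its signature.

In **low-rank nonconvex optimization** [5], the nonconvexity lies in a fixed subspace. A single fixed concave direction reduces the problem to a scalar search over convex programs, although global minimization remains NP-hard [6]. Computing a KKT point of a quadratic program is CLS-complete [7], even with exactly two negative eigenvalues [8]. These results suggest a threshold between one and two negative eigenvalues. They give no algorithm when the concave direction rotates, disappears, or depends on an unknown multiplier.

For **black-box smooth functions in fixed dimension**, Vavasis [9] proved a lower bound of $\Omega(\varepsilon^{-1/2})$ evaluations on the square. Bubeck and Mikulincer [10] and Hollender and Zampetakis [11] obtained matching upper bounds, the former up to a logarithm. Their methods trap a descent path behind a separator, an idea also used in local search on graphs [12]. They sample the whole separator, which costs a power of $1/\varepsilon$ in every dimension above one.

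We use several **classical tools**. Accumulating lower models goes back to Kelley [13]. Bounding homology through Morse indices is the argument of Andreotti and Frankel [14, 15], and domains with one concave boundary direction were studied by Alexander, Berg and Bishop [16]. The centroid of a tree is due to Jordan [17].

**Main contributions:** The main result is the subpolynomial upper bound in Theorem 3.1(i). To our knowledge, no such bound was known under a condition on the pointwise signature alone.

*Tree structure.* Each subproblem gives a nonconvex lower model in feature space. The region that these models have not excluded is covered by a tree of thin pieces, and so is each piece in turn (Lemmas 3.2 and 3.3).

*Bisection of a changing tree.* A new model can split any piece and move the centroid far away, so ordinary bisection fails. We show that every piece the centroid crosses is a balanced separator. This yields a subpolynomial recursion (Lemma 3.4).

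*Complete classification.* A reduction from [9] shows that the condition is necessary. We also obtain approximate local minimizers (Proposition 3.1), and a logarithmic bound in the nondegenerate case (Appendix).

*Scope.* The bounds count convex subproblems, for fixed $n$. The algorithm also computes components and volumes of explicitly known subsets of $\mathbb R^n$. That work is independent of $m$ and is not charged, so we claim no subpolynomial running time. We do not know whether the general upper bound can be made polylogarithmic.

**Notation.** Norms are Euclidean unless marked otherwise, and vector inequalities are coordinatewise. We write $\lambda_2(H)$ for the second smallest eigenvalue of a symmetric matrix, with $\lambda_2=+\infty$ when $n=1$. The volume of a set is $|X|$, and $h^*$ is the convex conjugate of $h$. Homology is singular, with integer coefficients.

## 2 Convex Subproblems with Region Splitting

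This section fixes the computational model, defines the subproblem, and explains how its centers are chosen.

### 2.1 Assumptions

After rescaling the features, we take $Y=[0,1]^n$.

**Assumption 2.1 (Templates and instances).** The set $M\subset\mathbb R^d$ is nonempty, compact and convex. The maps $s$ and $c$, with values in $\mathbb R$ and $\mathbb R^d$, are $\mathcal C^2$ near $Y$. An *instance* consists of a dimension $m$ and:

- a proper closed convex function $g$ on $\mathbb R^m$ with bounded domain;
- a convex function $h:\mathbb R^d\to\mathbb R$ whose subgradients all lie in $M$;
- convex functions $r_i:\mathbb R^m\to\mathbb R$, each $1$-Lipschitz on an open set containing $\operatorname{dom}g$, with $R(\operatorname{dom}g)\subset Y$.

Fix $\beta\ge1$ that bounds $\|\nabla^2s_\mu(y)\|$ and $\|\nabla c(y)\|$ for all $y\in Y$ and $\mu\in M$.

**Assumption 2.2 (Monotone with index at most one).** For all $y\in Y$ and $\mu\in M$,

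$$
\nabla s_\mu(y)\ge0,\qquad \lambda_2\big(\nabla^2s_\mu(y)\big)\ge0 .
$$

**Definition 2.1 (Stationarity).** A point $x$ is *$\varepsilon$-stationary* if there are $u\in\mathbb R^d$, $\mu\in\partial h(u)$, $\xi_0\in\partial g(x)$ and $\xi_i\in\partial r_i(x)$ such that

$$
\|u-c(R(x))\|\le\varepsilon,\qquad
\Big\|\xi_0+\sum_{i=1}^n\nabla_i s_\mu(R(x))\,\xi_i\Big\|\le\varepsilon .
$$

When $h=0$ and the monotone-or-smooth condition of [1] holds, this means $\operatorname{dist}(0,\partial F(x))\le\varepsilon$.

**Definition 2.2 (Convex solves).** In one *convex solve*, an algorithm chooses an affine map $A$ and a proper closed convex function $\sigma$ such that

$$
\min_{x,z}\ \{\,g(x)+h(A(x,z))+\sigma(x,z)\ :\ R(x)\le z\,\}
$$

has bounded level sets. The oracle either reports infeasibility or returns a minimizer. With the minimizer, it returns the values of $g,h,R$, subgradients of the $r_i$, and KKT multipliers whenever they exist.

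The algorithm knows the template and $m$, and accesses the instance only through convex solves. We define $\mathcal N(\varepsilon)$ as the least number of solves with which a deterministic algorithm finds an $\varepsilon$-stationary point of every instance.

A prox-convex subproblem, with any proximal metric, is one convex solve.

### 2.2 Method

Suppose Assumption 2.2 holds. Put $\delta=\varepsilon/(3n)$ and replace $s(y)$ by $s(y)+\delta\sum_i y_i$. This *shift* preserves all Hessians and gives $\nabla_i s_\mu\ge\delta$. Stationarity always refers to the unshifted problem.

Define

$$
S=s+h\circ c,\qquad \phi(z)=\inf\{g(x):R(x)\le z\},\qquad G=\phi+S .
$$

The function $\phi$ is convex and may take the value $+\infty$. For a center $y\in Y$, linearize the smooth maps:

$$
q_y(z)=s(y)+\langle\nabla s(y),z-y\rangle+h\big(c(y)+\nabla c(y)(z-y)\big)+\tfrac\beta2\|z-y\|^2 .
$$

The only subproblem that the method uses is

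$$
v(y)=\min_{x,z}\ \{\,g(x)+q_y(z):R(x)\le z\,\}. \tag{2}
$$

It is a prox-convex subproblem whose proximal term is measured in feature space.

Write $(x,z)=(x(y),z(y))$ for its solution, and set $u=c(y)+\nabla c(y)(z-y)$. Slater's condition holds, so there are multipliers $\mu\in\partial h(u)$ and $p\ge0$ with

$$
p=\nabla s_\mu(y)+\beta(z-y),\qquad \langle p,z-R(x)\rangle=0,\qquad x\in\arg\min\{g+\langle p,R\rangle\}. \tag{3}
$$

They define the *cut*

$$
f_y(z')=s_\mu(z')-h^*(\mu)+g(x)+\langle p,z-z'\rangle . \tag{4}
$$

The algorithm knows this function on all of $Y$, because $h^*(\mu)=\langle\mu,u\rangle-h(u)$.

Choose the parameters

$$
b=\lceil3\log_2(1/\varepsilon)\rceil,\qquad \ell=2^{-b},\qquad \eta=4\beta n\ell,\qquad L=nb+2,
$$

$$
k=2^{\lceil\sqrt{L\log_2L}\,\rceil},\qquad J=\lceil L/\log_2k\rceil,\qquad T=8kL^J,\qquad w_i=k^i\ell^n .
$$

Then $w_J\ge4$ and

$$
\log_2T\le2\sqrt{L\log_2L}+\log_2L+4 . \tag{5}
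$$

The algorithm stores a finite list of cuts and a level $\gamma$. They determine the *search region*

$$
D=\{y\in Y: f(y)<\gamma\text{ for every stored cut }f\}.
$$

Two operations shrink it:

- **Cut**$(y)$: solve (2) at $y$, store $f_y$, and set $\gamma\leftarrow\min\{\gamma,v(y)\}-\eta$.
- **Erode**: set $\gamma\leftarrow\gamma-\eta$.

### 2.3 Splitting the search region

For $a=0,\dots,2^b$, let $I_a=((a-1)\ell,(a+1)\ell)\cap[0,1]$. These intervals cover $[0,1]$, and distinct intervals of the same parity are disjoint. A *$j$-box* is a set

$$
B=I_{a_1}\times\dots\times I_{a_j}\times[0,1]^{n-j}.
$$

A *$j$-piece* is a connected component of $D\cap B$, recorded together with $B$. At every earlier time, a piece lies in exactly one piece with the same box, called its *ancestor*. It is a *descendant* of that piece, and also counts as its own descendant.

Fix a $j$-piece $U$ with $j<n$. At this and every later time, define a graph $\mathcal F$. Its vertices are the $(j+1)$-pieces that are components of

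$$
U\cap D\cap\{y_{j+1}\in I_a\},\qquad a=0,\dots,2^b .
$$

Two distinct vertices are adjacent when they intersect. Lemma 3.3 shows that $\mathcal F$ is always a forest.

The *weight* of a subgraph is the sum of the volumes of its vertices, so the total weight is at most $2|U|$. Let $\mathcal F_i$ be the finite subforest induced by the vertices of volume at least $w_i$. Adjacent vertices have adjacent ancestors. Hence each component of $\mathcal F_i$ descends from a unique component of $\mathcal F_i$ at every earlier time.

**Procedure Split$(U)$**, for a current $j$-piece $U$.

1. If $j=n$, call Cut at any point of $U$ and return.
2. While $\mathcal F_0$ has a component $K$ of weight greater than $|U|/2$, call $\mathrm{Halve}_0(K)$.
3. Call Erode.

The procedure $\mathrm{Halve}_i$ acts on a component $K$ of $\mathcal F_i$, whose weight at the time of the call is $V$. A component of $\mathcal F_i$ that descends from $K$ is *heavy* if its weight exceeds $V/2$. At most one is heavy at any time. A *centroid* of a heavy component is a vertex whose deletion leaves components of weight at most $V/2$. Every finite tree of weight at most $V$ has such a vertex.

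**Procedure $\mathrm{Halve}_i(K)$**, for $0\le i<J$.

1. Set $A=K$, and let $X$ be a centroid of $A$.
2. If $|X|<w_{i+1}$, set $Z=X$ and go to Step 5.
3. Let $E$ be the component of $\mathcal F_{i+1}$ that contains $X$, and call $\mathrm{Halve}_{i+1}(E)$. If no heavy component remains, return. Otherwise let $A'$ be the heavy component and $X'$ a centroid of it. Let $\bar X\in A$ be the ancestor of $X'$ just before the call.
4. If $\bar X\in E$, set $(A,X)\leftarrow(A',X')$ and go to Step 2. Otherwise let $Z$ be the first vertex outside $E$ on the path in $A$ from $X$ to $\bar X$.
5. While $Z$ has a current descendant of volume at least $w_i$, call Split on that descendant.

The procedure pursues the centroid among the large vertices. Either the centroid becomes small, or it escapes through a small vertex. In both cases that small vertex is a separator that can be broken up cheaply.

**Algorithm 1 (Convex subproblems with region splitting).**

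0. Solve (2) at any $y\in Y$. Set $y_0=z(y)$ and $\gamma=v(y)+1$, with no stored cuts.
1. Let $U$ be the component of $D$ that contains $y_0$. Solve (2) at $y_0$, then call Split$(U)$.
2. Among $y_0$ and the points where Cut was called in Step 1, let $\bar y$ have the least value of $v$. Set $y_1=z(\bar y)$ and solve (2) at $y_1$.
3. If $\beta\|z(y_1)-y_1\|<\delta$, return $x(y_1)$. Otherwise set $y_0\leftarrow z(y_1)$ and go to Step 1.

Only the operation Cut adds to the list of cuts.

## 3 Theoretical Analysis

**Theorem 3.1 (Classification of templates).** Let Assumption 2.1 hold.

(i) If Assumption 2.2 holds, then for all $\varepsilon\le\varepsilon_0(n,\beta)$, Algorithm 1 returns an $\varepsilon$-stationary point after at most

$$
\exp\Big(C\,n^{3/2}\sqrt{\log(1/\varepsilon)\,\log\log(1/\varepsilon)}\Big)
$$

convex solves, where $C$ is an absolute constant.

(ii) If Assumption 2.2 fails, then $\mathcal N(\varepsilon)=\Omega\big(\varepsilon^{-1/2}/\log(1/\varepsilon)\big)$. This holds already for $m=2$, linear $h$ and smooth features.

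(iii) If $M=\{0\}$, and $\nabla s\ge0$ and $\lambda_2(\nabla^2s)>0$ on $Y$, then $\mathcal N(\varepsilon)=O(\log(1/\varepsilon))$.

The constants in (ii) and (iii) depend only on the template.

The proof of (i) has four steps. We establish the properties of one subproblem, show that the search region has no essential cycles, bound the cost of Split, and analyze the outer loop. Assumption 2.2 is in force in Sections 3.1–3.5. Part (ii) is proved in Section 3.6, and part (iii) in the Appendix.

### 3.1 Subproblem estimates

We have $h(u)=\max_{\mu\in M}\{\langle\mu,u\rangle-h^*(\mu)\}$. Applying Taylor's theorem to each $s_\mu$ gives

$$
S(z)\le q_y(z)\le S(z)+\beta\|z-y\|^2\qquad(y,z\in Y). \tag{6}
$$

**Lemma 3.1 (Descent and cuts).** Let $y\in Y$, $x=x(y)$ and $z=z(y)$.

(a) We have $z\in Y$ and $G(z)\le v(y)\le G(y)-\frac\beta2\|z-y\|^2$.

(b) The cut satisfies $f_y\le G$ on $Y$ and $f_y(y)\ge v(y)$. It is $2\beta n$-Lipschitz on $Y$ in the maximum norm.

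(c) Every cut $f$, generated at any center, satisfies $f\le\max\{f(y),v(y)\}$ on the segment $[y,z]$.

(d) If $\beta\|z-y\|<\delta$, then $x$ is $\varepsilon$-stationary.

*Proof.* (a) By (3), either $z_i=r_i(x)$, or $p_i=0$ and $r_i(x)\le z_i=y_i-\nabla_is_\mu(y)/\beta\le1$. Hence $z\in Y$. The point $z$ minimizes the $\beta$-strongly convex function $\phi+q_y$, with value $v(y)$. By (6), that function majorizes $G$ and equals it at $y$. Both inequalities follow.

(b) If $R(x')\le z'$, then (3) gives

$$
g(x')\ge g(x)+\langle p,R(x)-R(x')\rangle\ge g(x)+\langle p,z-z'\rangle .
$$

Thus the last two terms of (4) form an affine minorant of $\phi$. Since also $s_\mu-h^*(\mu)\le S$, we get $f_y\le G$. Substituting the formula for $p$ gives $f_y(y)=v(y)+\frac\beta2\|z-y\|^2$. Finally,

$$
\nabla f_y(z')=\nabla s_\mu(z')-\nabla s_\mu(y)-\beta(z-y)
$$

has Euclidean norm at most $2\beta\sqrt n$.

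(c) Write $f=s_\nu-h^*(\nu)+a$, where $\nu\in M$ and $a\le\phi$ is affine. The convex quadratic

$$
\bar f=f(y)+\langle\nabla f(y),\cdot-y\rangle+\tfrac\beta2\|\cdot-y\|^2
$$

majorizes $f$ on $Y$. It satisfies $\bar f(y)=f(y)$ and $\bar f(z)\le q_y(z)+\phi(z)=v(y)$. Convexity of $\bar f$ proves the claim.

(d) Since $\nabla_i s_\mu\ge\delta$, every $p_i$ is positive, and so $z=R(x)$. We have $\|u-c(z)\|\le2\delta$ and $\|p-\nabla s_\mu(z)\|\le2\delta$. Each $p_i$ is therefore within $3\delta$ of the corresponding unshifted derivative. By (3), $0\in\partial g(x)+\sum_ip_i\partial r_i(x)$. The residual in Definition 2.1 is at most $3n\delta=\varepsilon$. ∎

### 3.2 Topology of the search region

This is the only step of the upper bound that uses the eigenvalue condition.

We need a standard consequence of Morse theory [15, Theorems 3.1, 3.2 and Remark 3.3]. Let $\Psi$ be a smooth function on a manifold, with compact sublevel sets. Suppose all its critical points are nondegenerate and have index at most one. For regular values $a<a'$, the set $\{\Psi\le a'\}$ is obtained from $\{\Psi\le a\}$, up to homotopy, by attaching cells of dimension at most one. The second relative homology group therefore vanishes, and

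$$
H_1(\{\Psi\le a\})\to H_1(\{\Psi\le a'\})\quad\text{is injective.} \tag{7}
$$

**Lemma 3.2 (No essential cycles).** At every time, $H_1(D\cap B)=0$ for every $j$-box $B$.

*Proof.* The claim is clear if no cuts are stored. Otherwise let $f=\max_tf_t$ be the maximum of the stored cuts. Take a singular $1$-cycle in $D\cap B$, with compact support $\Gamma$. A slight contraction toward an interior point of $B$ keeps it in $D\cap B$. We may therefore assume $\Gamma\subset\operatorname{int}B$. Choose $\theta>0$ with $f\le\gamma-4\theta$ on $\Gamma$.

For small $\tau>0$, the function $\tilde f=\tau\log\sum_t e^{f_t/\tau}$ satisfies $f\le\tilde f\le f+\theta$. At each point there are convex weights $\pi_t$ such that

$$
\nabla^2\tilde f\succeq\sum_t\pi_t\nabla^2f_t=\nabla^2s_{\bar\mu},\qquad \bar\mu=\sum_t\pi_t\mu_t\in M .
$$

Here $\mu_t$ is the multiplier of the cut $f_t$. It follows that $\lambda_2(\nabla^2\tilde f)\ge0$.

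Let $\omega$ be the logarithmic barrier of $\operatorname{int}B$. The sides of $B$ have length at most one, so $\omega\ge0$ and $\nabla^2\omega\succeq I$. Choose $\kappa>0$ with $\kappa\omega\le\theta$ on $\Gamma$. Next choose a polynomial $P$ such that, on $Y$,

$$
|P-\tilde f|<\theta/2,\qquad \|\nabla^2P-\nabla^2\tilde f\|<\kappa .
$$

By Sard's theorem, a small change in the linear part of $P$ makes all critical points of $\Psi=P+\kappa\omega$ nondegenerate. The function $\Psi$ has compact sublevel sets in $\operatorname{int}B$, and $\lambda_2(\nabla^2\Psi)>0$. Hence (7) applies.

For a regular value $a\in(\gamma-3\theta/2,\ \gamma-\theta/2)$, we have

$$
\Gamma\subset\{\Psi\le a\}\subset D\cap B .
$$

For a large regular value $a'$, the set $\{\Psi\le a'\}$ contains $\operatorname{conv}\Gamma$, so the cycle bounds there. By (7), it already bounds in $\{\Psi\le a\}$. ∎

**Lemma 3.3 (Forests and elementary operations).**

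(a) Every graph $\mathcal F$ of Section 2.3 is a forest.

(b) Cut$(y)$ removes from $D$ every $n$-box that contains $y$.

(c) Erode removes every piece of volume less than $\ell^n$.

*Proof.* (a) Let $B$ be the box of $U$. The set $U\cap D$ is a union of components of $D\cap B$, so $H_1(U\cap D)=0$. Let $U_{\rm e}$ and $U_{\rm o}$ be its intersections with the even and the odd slabs $\{y_{j+1}\in I_a\}$. They form a relatively open cover. By the Mayer–Vietoris sequence, the map

$$
H_0(U_{\rm e}\cap U_{\rm o})\to H_0(U_{\rm e})\oplus H_0(U_{\rm o})
$$

is injective. This map is the boundary operator of the multigraph that has the vertices of $\mathcal F$ and one edge for each component of $U_{\rm e}\cap U_{\rm o}$. So that multigraph has no cycle, and neither does $\mathcal F$.

(b) The points of such a box are within $2\ell$ of $y$ in the maximum norm. By Lemma 3.1(b), they satisfy $f_y\ge v(y)-\eta$, which is at least the new level.

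(c) Suppose a point $y$ of a piece with box $B$ survives. By the Lipschitz bound, the set $\{y'\in B:\|y'-y\|_\infty\le\ell\}$ lay in $D$ before the operation. This set is convex, so it lay in that piece. Its volume is at least $\ell^n$. ∎

### 3.3 The cost of splitting

We will use one observation repeatedly:

> $(\ast)$ At any earlier time, the ancestors of a connected subgraph of $\mathcal F$ form a connected subgraph of at least the same weight.

Indeed, adjacent vertices have adjacent ancestors, and the current descendants of a vertex are disjoint subsets of it.

**Lemma 3.4 (Splitting).** Let $U$ be a current $j$-piece. Then Split$(U)$ terminates, and afterwards every descendant of $U$ has volume at most $|U|/2$. It calls Cut at most $T^{n-j}$ times, always at points of $U$. It performs at most $2T^{n-j}$ operations Cut and Erode in total.

*Proof.* We use downward induction on $j$. The case $j=n$ is Lemma 3.3(b). Let $j<n$, and assume the lemma for $(j+1)$-pieces.

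**Claim.** After $\mathrm{Halve}_i(K)$, no heavy component remains. Including its recursive calls, the procedure applies Split to at most $2k(1+L+\dots+L^{J-1-i})$ vertices of $\mathcal F$.

We prove the claim by downward induction on $i$. When $i=J-1$, the recursive call is never reached, because $w_J>1$.

*Step 1 (There are few recursive calls).* Consider two consecutive components $E$ passed to $\mathrm{Halve}_{i+1}$. The second contains a descendant of a vertex of the first, so it descends from the first. By the induction hypothesis, it has at most half the weight. All these weights lie in $[\ell^n,2]$. There are therefore at most $L$ recursive calls.

*Step 2 (The vertex $Z$ is cheap to break up).* We have $|Z|<w_{i+1}$. This is immediate if $Z=X$. Otherwise it holds because $Z$ is adjacent to the component $E$ of $\mathcal F_{i+1}$ and lies outside it.

Fix an integer $a\ge0$. Consider the descendants of $Z$ that are split in the final loop and have volume in $[2^aw_i,2^{a+1}w_i)$. Any two descendants of $Z$ are nested or disjoint. Splitting halves the volume, so no two of those under consideration are nested. They are disjoint subsets of $Z$, and there are at most $k2^{-a}$ of them. Summing over $a$, the final loop makes at most $2k$ calls. Together with Step 1, this proves the count.

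*Step 3 (The vertex $Z$ is a balanced separator).* Suppose a heavy component $K'$ remains after the final loop. Its vertices have volume at least $w_i$, so none of them descends from $Z$.

Let $Q$ be the set of ancestors of $K'$ at the time when $A$ was current. By $(\ast)$, $Q$ is connected and has weight greater than $V/2$. Hence it lies in $A$ and contains the centroid $X$. If $Z=X$, this is a contradiction.

Otherwise, apply the same argument at the time when $A'$ was current. The ancestors of $K'$ at that time contain $X'$, and therefore $Q$ contains $\bar X$. Thus $Q$ is a connected subgraph of the tree $A$ that contains both $X$ and $\bar X$. It must contain the path between them, and so it contains $Z$. This contradiction proves the claim.

*Step 4 (Completion).* The total weight of $\mathcal F$ is at most $2|U|$. Among the components passed to $\mathrm{Halve}_0$, one that descends from another has at most half its weight. Components none of which descends from another have total weight at most $2|U|$. So at most one of the components passed has weight greater than $|U|$, and at most three have weight in $(|U|/2,|U|]$.

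Thus Split$(U)$ calls $\mathrm{Halve}_0$ at most four times. It splits at most $8kL^J=T$ pieces of the next level and then erodes once. The total number of operations is at most $1+T+\dots+T^{n-j}\le2T^{n-j}$, and at most $T^{n-j}$ of them are calls to Cut.

Finally, let $U'$ be a descendant of $U$ after the erosion. The vertices contained in $U'$ form a relatively open cover of a connected set, so they induce a connected subgraph. By Lemma 3.3(c), their ancestors just before the erosion belong to $\mathcal F_0$. By $(\ast)$, these ancestors lie in a single component, whose weight is at most $|U|/2$. Hence $|U'|\le|U|/2$. ∎

### 3.4 Global complexity bound

*Proof of Theorem 3.1(i).* By (5), $T^n=\varepsilon^{-o(1)}$, whereas $\eta\le4\beta n\varepsilon^3$. For $\varepsilon\le\varepsilon_0(n,\beta)$ we therefore have

$$
2T^n\eta<\frac{\delta^2}{2\beta}. \tag{8}
$$

We show that every round begins with $G(y_0)<\gamma$. Since cuts minorize $G$, this puts $y_0$ in $D$. In the first round it follows from Lemma 3.1(a).

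Consider a round that starts with level $\gamma$ and region $D$, and ends with level $\gamma'$ and region $D'$. We have $\bar y\in U$ and

$$
v(y_1)\le G(y_1)\le v(\bar y)\le v(y_0)\le G(y_0)<\gamma .
$$

Put $y_2=z(y_1)$. Apply Lemma 3.1(c) twice to the cuts stored at the start of the round. It shows that the segments $[\bar y,y_1]$ and $[y_1,y_2]$ lie in $D$. Hence $y_2\in U$.

By Lemma 3.4 and the update rules, $\gamma'\ge v(\bar y)-2T^n\eta$. If the algorithm does not stop, Lemma 3.1(a) and (8) give

$$
G(y_2)\le G(y_1)-\frac{\delta^2}{2\beta}\le v(\bar y)-\frac{\delta^2}{2\beta}<\gamma' .
$$

So the invariant is preserved, and $y_2\in U\cap D'$. The component used in the next round is a descendant of $U$, and has at most half its volume.

If round $L$ is reached, it has $|U|\le2^{-(L-1)}<\ell^n$. The erosion in that round makes $U\cap D'$ empty, so the algorithm must stop. By Lemma 3.1(d), its output is $\varepsilon$-stationary. It uses at most $1+L(T^n+2)$ solves, and (5) gives the stated bound. ∎

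### 3.5 Approximate local minimizers

A stationary point may be a saddle. The outer loop can be strengthened so that it also excludes appreciable second-order descent.

**Proposition 3.1 (Local minimality).** Let Assumption 2.2 hold, and let $\theta\in(0,1)$. For small $r>0$, using $r^{-o(1)}+O(\theta^{-1-n/2}\log(1/r))$ convex solves, one can find $x\in\operatorname{dom}g$ such that

$$
F(x)\le F(x')+\theta r^2\qquad\text{for all }x'\in\operatorname{dom}g\text{ with }\|R(x')-R(x)\|\le r .
$$

*Proof.* Omit the shift, which was needed only for Lemma 3.1(d). Choose the parameters with $r$ in place of $\varepsilon$. For small $r$ we have $2T^n\eta<\beta r^2<1$. Since $S$ is nondecreasing,

$$
F(x(y))\le v(y),\qquad G\le v(y)\ \text{ on }[z(y),R(x(y))]. \tag{9}
$$

A *probe* at $x$ solves (2) on an $r\sqrt{\theta/(2\beta)}$-net of $\{y\in Y:\|y-R(x)\|\le r\}$. This takes $O(\theta^{-n/2})$ solves. Let $y$ be the net point with the least value. By (6), $v(y)\le F(x')+\theta r^2/2$ for every $x'$ in the statement.

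If $v(y)\ge F(x)-\theta r^2/2$, return $x$. Otherwise move to $x(y)$, which lowers $F$ by at least $\theta r^2/2$. Convexity of $\phi+q_y$, together with (6) and (9), gives $G\le F(x)+\beta r^2$ along the polygonal path from $R(x)$ through $z(y)$ to $R(x(y))$.

In each round of Algorithm 1, once $\bar y$ is chosen, make up to $\lceil4\beta/\theta\rceil$ successive probes starting from $x(\bar y)$. If none returns, set $y_0=R(x)$ for the last point $x$ and begin the next round.

The invariant is now $G(y_0)<\gamma-\beta r^2$, and it holds initially. By Lemma 3.1(c) and (9), $R(x(\bar y))\in U$. The invariant keeps all the probe paths in $U$. At the end of the round, the new point satisfies

$$
G(y_0)\le v(\bar y)-2\beta r^2<\gamma'-\beta r^2 .
$$

As before, there are at most $L$ rounds. ∎

### 3.6 Lower bound for all other templates

We use the following theorem of Vavasis [9]; see also [10]. Let $\square=[0,1]^2$, with normal cone $N_\square$. Consider a deterministic algorithm that evaluates $f$ and $\nabla f$. Suppose that, for every $f$ with $1$-Lipschitz gradient, it finds $x\in\square$ with $\operatorname{dist}(0,\nabla f(x)+N_\square(x))\le\varepsilon$. Then it needs $\Omega(\varepsilon^{-1/2})$ evaluations in the worst case.

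*Proof of Theorem 3.1(ii).*

*Step 1 (A strongly concave composition).* By continuity, Assumption 2.2 fails for some $\mu\in M$ at some $\bar y\in\operatorname{int}Y$. Take $m=2$ and $h=\langle\mu,\cdot\rangle$.

- If $\nabla_is_\mu(\bar y)<0$ for some $i$, set $R(x)=\bar y+\theta\|x\|^2e_i$.
- Otherwise set $R(x)=\bar y+\theta(x_1u_1+x_2u_2)$, where $u_1,u_2$ are orthonormal eigenvectors of $\nabla^2s_\mu(\bar y)$ with negative eigenvalues.

Fix $\theta>0$ small. Then $R$ is admissible, and $\omega=-s_\mu\circ R$ satisfies $2\alpha I\preceq\nabla^2\omega\preceq\alpha'I$ on $\square$ for some constants $\alpha,\alpha'>0$.

*Step 2 (Embedding an arbitrary smooth function).* Let $f$ have $1$-Lipschitz gradient. Take the grid in $\square$ with mesh $\tau=1/\lceil1/\varepsilon\rceil$. Let $(\chi_a)$ be a smooth partition of unity indexed by its points. Choose $\chi_a$ supported within $2\tau$ of $a$, with $\|\nabla^j\chi_a\|=O(\tau^{-j})$ for $j\le2$. Define

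$$
\tilde f(x)=\sum_a\chi_a(x)\big[f(a)+\langle\nabla f(a),x-a\rangle\big].
$$

At a given point, subtract the affine Taylor polynomial of $f$ there from each bracket. The $O(1)$ differences that contribute have values $O(\tau^2)$ and gradients $O(\tau)$. Hence, for an absolute constant $C_0$,

$$
\|\nabla\tilde f-\nabla f\|\le C_0\tau,\qquad\|\nabla^2\tilde f\|\le C_0 .
$$

Let $g=\omega+(\alpha/C_0)\tilde f$ on $\square$, and $g=+\infty$ elsewhere. This function is $\alpha$-strongly convex, and $F=(\alpha/C_0)\tilde f$ on $\square$. Every $\varepsilon$-stationary point of this instance satisfies $\operatorname{dist}(0,\nabla f(x)+N_\square(x))=O(\varepsilon)$.

*Step 3 (Simulating an exact convex solve).* The maps $h$ and $R$ do not depend on $f$. After minimizing over $z$, a convex solve takes the form $\min_x\{g(x)+\psi(x)\}$, where $\psi$ is a known closed convex function with domain in $\square$. Feasibility does not depend on $f$.

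The smooth part of $g$ has bounded condition number. Proximal gradient iteration therefore locates the minimizer to within $\tau$ using $O(\log(1/\tau))$ gradients of $\tilde f$. Each gradient costs $O(1)$ evaluations of $f$ and $\nabla f$. A further $O(1)$ evaluations determine $\tilde f$ exactly within distance $2\tau$ of the approximate minimizer. This determines the exact minimizer, the value and subdifferential of $g$ there, and hence a complete oracle reply.

An algorithm with $\mathcal N(\varepsilon)$ convex solves thus solves Vavasis's problem to accuracy $O(\varepsilon)$ with $O(\mathcal N(\varepsilon)\log(1/\varepsilon))$ evaluations. The bound follows. ∎

## 4 Appendix

### 4.1 A logarithmic bound in the nondegenerate case

When $\lambda_2>0$ throughout $Y$, finitely many convex solves trap a solution in a patch that has a fixed concave direction. A standard scalar search then finishes.

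*Proof of Theorem 3.1(iii).* Since $M=\{0\}$, the function $h$ is constant, and we take $h=0$. Apply the shift of Section 2.2.

*Step 1 (A finite cover).* Fix $\bar y\in Y$, and let $e$ be a unit eigenvector for the least eigenvalue of $\nabla^2s(\bar y)$. For some $\rho>0$, the matrix $\nabla^2s(\bar y)+2\rho ee^\top$ is positive definite. By continuity, there are linearly independent unit vectors $a_1,\dots,a_n$ near $e$, and a parallelepiped$$
P=\{y:|\langle a_i,y-\bar y\rangle|\le r\ \text{ for all }i\},
$$

such that each $s+\rho\langle a_i,\cdot\rangle^2$ is convex on $P\cap Y$. In particular, $s$ is convex on the intersection of $Y$ with each facet of $P$.

The interiors of finitely many such parallelepipeds cover $Y$. The cover depends only on the template.

*Step 2 (A trap).* Minimize $G$ on the intersection of $Y$ with each facet of each parallelepiped, using one convex solve apiece. Also evaluate $G(1,\dots,1)$, which is finite. Let $y_0$ be the best point found, and choose $P$ with $y_0\in\operatorname{int}P$. Then $G\ge G(y_0)$ on $Y\cap\partial P$.

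*Step 3 (A scalar search).* Put $a=a_1$ and

$$
\psi(t)=\min_{z\in P\cap Y}\big\{G(z)+\rho(\langle a,z\rangle-t)^2\big\}.
$$

Each value of $\psi$ costs one convex solve. Start with $t=t_0=\langle a,y_0\rangle$ and $\Delta=2\sqrt n$. Then

$$
\psi(t)\le\min_{P\cap Y}G+\rho n\le\psi(t\pm\Delta).
$$

Repeatedly move $t$ to the best of $t-\Delta/2$, $t$ and $t+\Delta/2$, and halve $\Delta$. This preserves the inequalities $\psi(t)\le\psi(t\pm\Delta)$ and $\psi(t)\le\psi(t_0)\le G(y_0)$. After $O(\log(1/\varepsilon))$ steps we have $\rho\Delta<\delta$.

Let $(x,z)$ solve the subproblem at the final $t$. Using $z$ as a trial point at $t\pm\Delta$ gives $|\langle a,z\rangle-t|\le\Delta/2$.

If $\psi(t)<G(y_0)$, then $z\in\operatorname{int}P$ by Step 2. Otherwise $\psi(t_0)=G(y_0)$. In that case replace $t$ by $t_0$, and replace $(x,z)$ by the solution from Step 2 with $z=y_0$.

*Step 4 (Stationarity).* In both cases the constraint $z\in P$ is inactive, and $|\langle a,z\rangle-t|\le\Delta/2$. First-order optimality shows that $(x,z)$ minimizes $g(x')+\langle p,z'\rangle$ over $R(x')\le z'\in Y$, where

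$$
p=\nabla s(z)+2\rho(\langle a,z\rangle-t)\,a .
$$

Every $p_i$ is positive, so $z=R(x)$ and $x$ minimizes $g+\langle p,R\rangle$. Each $p_i$ is within $2\delta$ of the unshifted derivative $\nabla_is(R(x))$. Hence $x$ is $\varepsilon$-stationary. ∎
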